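# Optimal Regret Bounds by General Variations for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Mahdavi, Jin and Zhu (2011) showed that the total variation in Hazan and Kale's regret bound can be replaced by the sequential variation. Both are quadratic forms in the sequence of cost vectors. We ask which quadratic forms bound the regret, and with what constant.

For every positive definite form and every horizon, we show that the dimension-free minimax regret for linear costs is given exactly by a semidefinite program. An algorithm with two sequences of solutions attains this value, and keeps the same leading term for smooth convex costs. Bounds by prediction error, on which optimistic algorithms rest, can be worse by a power of the horizon.

For a time-invariant variation with spectral weight $w$, a bound by prediction error requires $\log w$ to be integrable over all frequencies. We show that integrability near frequency zero suffices to bound the regret, and that it is necessary when $w$ is nondecreasing there.

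## 1 Introduction

In online convex optimization (Zinkevich, 2003), a learner picks $\mathbf x_t$ from a closed convex set $\mathcal P\subseteq\mathbb R^d$ in each of $T$ trials. It then pays $c_t(\mathbf x_t)$ for a convex function $c_t$ that it did not know. Its performance is measured by
$$
\text{regret}=\sum_{t=1}^T c_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal P}\sum_{t=1}^T c_t(\mathbf u).
$$
Throughout, $\mathcal P$ contains the origin and lies in the Euclidean unit ball.

For linear costs $c_t(\mathbf x)=\mathbf f_t^\top\mathbf x$, Hazan and Kale (2010) bounded the regret through the *total variation* $\sum_t\|\mathbf f_t-\bar{\mathbf f}\|^2$, where $\bar{\mathbf f}$ is the mean cost vector. Yang et al. (2011) and Chiang et al. (2012) replaced it by the *sequential variation* $\sum_t\|\mathbf f_t-\mathbf f_{t-1}\|^2$, with $\mathbf f_0=0$, and treated smooth convex costs. Their bounds were later absorbed into the theory of optimistic algorithms (Rakhlin and Sridharan, 2013).

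Yang et al. compare the two variations and show that the second can be much smaller. This raises the question of how far such replacements can go. We first state the question precisely, and then explain why optimism does not answer it.

### 1.1 Quadratic Variations

A positive semidefinite $T\times T$ matrix $Q$ defines the variation
$$
Q[\mathbf f]=\sum_{s,t=1}^T Q_{st}\,\mathbf f_s^\top\mathbf f_t .
$$
Examples include the total and sequential variations, squared differences of higher order, and the squared norm of a single cost vector. We want the smallest regret that can be guaranteed when $Q[\mathbf f]\le V$.

Time-invariant variations are best described by frequency. A *weight* is an even, nonnegative, integrable function $w$ on $[-\pi,\pi]$ that is not almost everywhere zero. Write $\zeta=e^{i\omega}$ and $dm=d\omega/2\pi$, and define the positive definite form
$$
Q^w_T[\mathbf f]=\int w(\omega)\,\Big\|\sum_{t=1}^T\mathbf f_t\zeta^t\Big\|^2dm .
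$$
Up to a boundary term, the sequential variation has weight $|1-\zeta|^2$. We say that $w$ *bounds the regret* if regret $C\sqrt V$ is achievable whenever $Q_T^w[\mathbf f]\le V$, with $C$ independent of $T$, $V$, $d$ and $\mathcal P$.

### 1.2 The Limitation of Optimism

Given predictions $\mathbf m_t$ of the cost vectors, optimistic Follow the Regularized Leader (FTRL) has regret at most $\frac1{2\eta}+\frac\eta2\sum_t\|\mathbf f_t-\mathbf m_t\|^2$. The standard route to a variation bound is to bound this prediction error by the variation.

Szegő's theorem (Grenander and Szegő, 1958) limits this route. It states that, over real polynomials $b(\zeta)=\sum_j b_j\zeta^j$,
$$
\inf_{b_0=1}\int w|b|^2dm=\mathrm{GM}(w):=\exp\int\log w\,dm. \tag{1}
$$
On one of the scalar sequences $\pm(b_0,b_1,\dots)$ with $b_0=1$, the first prediction errs by at least one. So any universal inequality $\sum_t\|\mathbf f_t-\mathbf m_t\|^2\le\Gamma\, Q^w_T[\mathbf f]$ has $\Gamma\ge1/\mathrm{GM}(w)$, even for nonlinear predictors. The resulting regret bound is at best $\sqrt{V/\mathrm{GM}(w)}$, and it is vacuous unless $\log w$ is integrable.

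We show that the correct constant comes from a different constraint in (1):
$$
\mathrm{cap}(w)=\inf_{b\in\mathcal S}\int w|b|^2dm,\qquad
\mathcal S=\{b:\ b_0+\dots+b_n\ge1\ \text{ for all }n\ge0\}. \tag{2}
$$
The minimax regret tends to $\sqrt{V/\mathrm{cap}(w)}$ as $T\to\infty$. The difference affects rates as well as constants. For a slow trend plus the second difference of a bounded sequence, the minimax regret is $\Theta(T^{1/4})$, while every bound by prediction error is $\Omega(\sqrt T)$ (Corollary 9).

**Earlier work.** Abernethy et al. (2008) found the exact minimax regret under bounds on the individual norms $\|\mathbf f_t\|$. Jacobsen and Orabona (2024) use general quadratic forms in time for *unconstrained* dynamic regret. In our problem the constant is determined by the constraint $\mathbf x_t\in\mathcal P$.

Some special ways to beat the prediction error are known. One is to sum the costs over blocks of trials. Another is alternating regret (Zhang, 2026; Tao and Zheng, 2026), whose bounds depend on the dimension.

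Semidefinite analysis of first-order methods is due to Drori and Teboulle (2014), and Drori (2017) gave exactly matching oracle lower bounds. Weibel et al. (2025) and Jakob and Iannelli (2025) apply such programs to families of online algorithms. Our program gives the optimum over all learners. Its monotonicity constraint resembles the multipliers of Zames and Falb (1968).

Section 2 gives the algorithm, the matching lower bound and the time-invariant theory. Section 3 lists open problems. Two analytic proofs are in the appendices.

## 2 Algorithms and Main Results

For $Q\succ0$ and $V>0$, define the minimax regret for linear costs by
$$
\mathcal R(Q,V)=\sup_{d,\ \mathcal P}\ \inf_{\text{learner}}\ \sup_{Q[\mathbf f]\le V}\mathrm E[\text{regret}].
$$
The learner knows $Q$ and $V$ and may randomize.

Let $\mathcal M$ be the set of real $T\times T$ matrices with
$$
0\le M_{t1}\le M_{t2}\le\dots\le M_{tt}=1\qquad\text{for every }t .
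$$
The entries above the diagonal are unrestricted. A *certificate* for $Q$ is a triple $(M,N,\gamma)$ with
$$
M\in\mathcal M,\qquad
\begin{pmatrix}Q&M\\M^\top&N\end{pmatrix}\succeq0,\qquad
N_{ss}\le\gamma\ \text{ for every }s. \tag{3}
$$
Minimizing $\gamma$ is a semidefinite program. By the Schur complement, its value is
$$
\gamma(Q)=\min_{M\in\mathcal M}\ \max_s\ (M^\top Q^{-1}M)_{ss}. \tag{4}
$$
The minimum exists because the objective is coercive. It is positive because $M_{ss}=1$. Our main result is the identity $\mathcal R(Q,V)=\sqrt{\gamma(Q)V}$.

### 2.1 An Averaged FTRL Algorithm for General Variations

Like the algorithms of Yang et al., Algorithm 1 keeps decision vectors $\mathbf x_t$ and searching vectors $\mathbf z_t$. Here each decision is an average of earlier searching vectors.

> **Algorithm 1: Averaged FTRL**
>
> **Input:** a certificate $(M,N,\gamma)$ and $\eta>0$.
>
> **Initialization:** $\mathbf z_0=0$, and $M_{t0}=0$ for all $t$.
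>
> For $t=1,\dots,T$:
>
> 1. Predict $\mathbf x_t=\sum_{s=0}^{t-1}(M_{t,s+1}-M_{ts})\,\mathbf z_s$.
> 2. Observe $\mathbf f_t=\nabla c_t(\mathbf x_t)$.
> 3. If $t<T$, set
> $$\mathbf h_t=\eta\sum_{s=1}^{t}(1-M_{s,t+1})\mathbf f_s+\sum_{s=1}^{t-1}(\gamma-N_{s,t+1})(\mathbf z_s-\mathbf z_{s-1}),$$
> $$\mathbf z_t\in\arg\min_{\mathbf z\in\mathcal P}\Big\{\mathbf z^\top\mathbf h_t+\frac{\gamma-N_{t,t+1}}2\|\mathbf z-\mathbf z_{t-1}\|^2\Big\}.$$

The coefficients in step 1 are nonnegative and sum to one, so $\mathbf x_t\in\mathcal P$. Since $N\succeq0$ has diagonal at most $\gamma$, we have $N_{t,t+1}\le\gamma$. Step 3 is therefore one Euclidean projection, or one linear minimization in case of equality.

**Theorem 1.** *Let $c_1,\dots,c_T$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradients. Suppose that $Q[\nabla c_1(\mathbf u),\dots,\nabla c_T(\mathbf u)]\le V$ at a best fixed decision $\mathbf u$. With $1/\eta=\sqrt{V/\gamma}+L\|Q\|_{\rm op}$, Algorithm 1 satisfies*
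$$
\text{regret}\le\sqrt{\gamma V}+\tfrac12\gamma L\|Q\|_{\rm op}.
$$
*In particular, its regret on linear costs is at most $\sqrt{\gamma V}$.*

**Remark:** Suppose $Q=A^\top A$, where $A$ is lower triangular with unit diagonal. Then $(A^\top,I,1)$ is a certificate. It gives $\mathbf x_t=\mathbf z_{t-1}$, and Algorithm 1 becomes optimistic FTRL with predictions $-\sum_{s<t}A_{ts}\mathbf f_s$. The gain over optimism comes from the entries of $M$ below the diagonal, which produce the averaging.

The theorem rests on the following lemma.

**Lemma 2.** *For every $\mathbf u\in\mathcal P$, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\mathbf f_t^\top(\mathbf x_t-\mathbf u)\le\frac{\gamma\|\mathbf u\|^2}{2\eta}+\frac\eta2Q[\mathbf f].
$$

**Proof.** Define $\mathbf z_T=\mathbf u$ and $\boldsymbol\delta_s=\mathbf z_s-\mathbf z_{s-1}$, so that $\mathbf u=\sum_s\boldsymbol\delta_s$. Summation by parts gives $\mathbf x_t=\sum_{s<t}(1-M_{ts})\boldsymbol\delta_s$. Hence
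$$
\mathbf x_t-\mathbf u=-\sum_{s=1}^TM_{ts}\boldsymbol\delta_s-\sum_{s>t}(1-M_{ts})\boldsymbol\delta_s .
$$
Applying the block matrix in (3) to $(\eta\mathbf f,\boldsymbol\delta)$ gives
$$
-\eta\sum_{t,s}M_{ts}\mathbf f_t^\top\boldsymbol\delta_s\le\frac{\eta^2}2Q[\mathbf f]+\frac12N[\boldsymbol\delta].
$$
Expanding $\|\mathbf u\|^2$ and using $N_{ss}\le\gamma$ gives
$$
N[\boldsymbol\delta]\le\gamma\|\mathbf u\|^2-2\sum_{r<s}(\gamma-N_{rs})\boldsymbol\delta_r^\top\boldsymbol\delta_s .
$$
Combining these three displays and grouping terms by their later index, we obtain
$$
\eta\sum_t\mathbf f_t^\top(\mathbf x_t-\mathbf u)\le\frac{\eta^2}2Q[\mathbf f]+\frac\gamma2\|\mathbf u\|^2-\sum_{t=1}^{T-1}(\mathbf z_{t+1}-\mathbf z_t)^\top\big[\mathbf h_t+(\gamma-N_{t,t+1})\boldsymbol\delta_t\big].
$$
The bracket is the gradient of the objective in step 3 at its minimizer $\mathbf z_t$. Since $\mathbf z_{t+1}\in\mathcal P$, every term of the last sum is nonnegative. ∎

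**Proof of Theorem 1.** For $L=0$, substitute $\eta$ in Lemma 2.

For $L>0$ we keep the negative term lost in linearization, as in Yan, Zhao and Zhou (2024) and Zhao et al. (2026). Let $E=\sum_t\|\mathbf f_t-\nabla c_t(\mathbf u)\|^2$. Smooth convex functions satisfy (Nesterov, 2004, Theorem 2.1.5)
$$
c_t(\mathbf x_t)-c_t(\mathbf u)\le\mathbf f_t^\top(\mathbf x_t-\mathbf u)-\frac1{2L}\|\mathbf f_t-\nabla c_t(\mathbf u)\|^2 .
$$
With $a=\sqrt{V/\gamma}$, the triangle and Cauchy–Schwarz inequalities give
$$
Q[\mathbf f]\le\Big(\sqrt V+\sqrt{\|Q\|_{\rm op}E}\Big)^2\le\big(a+L\|Q\|_{\rm op}\big)\Big(\frac Va+\frac EL\Big).
$$
The first factor on the right is $1/\eta$. After applying Lemma 2, the terms in $E$ cancel. What remains is $\frac{\gamma}{2\eta}+\frac V{2a}$, which is the stated bound. ∎

### 2.2 A Matching Lower Bound

No learner improves on Algorithm 1 with an optimal certificate. This remains true when several variations are bounded at once.

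**Theorem 3.** *For every $T$, $Q\succ0$ and $V>0$,*
$$
\mathcal R(Q,V)=\sqrt{\gamma(Q)V}.
$$
*More generally, let $Q_1,\dots,Q_k\succeq0$ have a positive definite sum, and let $V_1,\dots,V_k>0$. The minimax regret under the simultaneous constraints $Q_i[\mathbf f]\le V_i$ equals*
$$
\inf_{\lambda_1,\dots,\lambda_k>0}\ \sqrt{\gamma\Big(\sum_i\lambda_iQ_i\Big)\sum_i\lambda_iV_i}. \tag{5}
$$

**Remark:** The second statement allows singular forms such as the total variation, and norm bounds $\|\mathbf f_t\|\le G$.

We first construct a family of hard instances. For a lower triangular matrix $H$, let
$$
J(H)=\sum_{t=1}^T\ \min_{1\le r\le t}\ \sum_{s=r}^tH_{ts}.
$$

**Lemma 4.** *Let $B$ be lower triangular, let $\sigma\in\mathbb R^T$ be a nonnegative unit vector, and put $H=B\,\mathrm{diag}(\sigma)$. For every $\varepsilon>0$ there are a decision set and a random cost sequence, drawn before play, such that:*

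- *the Gram matrix $(\mathbf f_s^\top\mathbf f_t)$ is always $BB^\top$;*
- *every learner has expected regret at least $J(H)-\varepsilon$.*

**Proof.** Take orthonormal vectors $\mathbf e_\nu$ indexed by the words $\nu$ of length $1,\dots,T$ over an alphabet of size $n$. For a word of length $T$, let $\mathbf u_\nu=\sum_s\sigma_s\mathbf e_{\nu_{1:s}}$. Let $\mathcal P$ be the convex hull of these unit vectors and the origin. Draw a uniformly random word $\nu$ of length $T$ and set
$$
\mathbf f_t=-\sum_{s\le t}B_{ts}\mathbf e_{\nu_{1:s}} .
$$
The Gram matrix is $BB^\top$.

Fix $t$, and condition on $\nu_{1:t-1}$ and the learner's randomness. This fixes $\mathbf x_t$. For a vertex $\mathbf u_{\nu'}$, let $r\le t$ be the largest index with $\nu'_{1:r-1}=\nu_{1:r-1}$. Then
$$
\mathbf f_t^\top(\mathbf u_{\nu'}-\mathbf u_\nu)=\sum_{s=r}^tH_{ts},
$$
unless $r=t$ and $\nu'_t=\nu_t$. That event has conditional probability at most $1/n$, and it changes the value by $|H_{tt}|$. For the vertex $0$, the same identity holds with $r=1$.

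Since $\mathbf x_t$ is a convex combination of vertices,
$$
\mathrm E\big[\mathbf f_t^\top(\mathbf x_t-\mathbf u_\nu)\big]\ge\min_{1\le r\le t}\sum_{s=r}^tH_{ts}-\frac{|H_{tt}|}n .
$$
Sum over $t$ and take $n$ large. ∎

**Proof of Theorem 3.** Both upper bounds follow from Theorem 1.

*One constraint.* Let $M$ attain (4), and write $\gamma=\gamma(Q)$. By the optimality condition for a maximum of smooth convex functions, there is a probability vector $p$ such that $M$ also minimizes $\sum_sp_s(M^\top Q^{-1}M)_{ss}$ over $\mathcal M$, with value $\gamma$. Put
$$
\sigma_s=\sqrt{p_s},\qquad B=\sqrt{V/\gamma}\;Q^{-1}M\,\mathrm{diag}(\sigma),\qquad H=B\,\mathrm{diag}(\sigma).
$$
Then $\mathrm{tr}(B^\top QB)=V$. Also, $H$ is a positive multiple of the gradient of the weighted objective at $M$. In the entrywise inner product,
$$
\langle H,M'\rangle\ge\langle H,M\rangle=\sqrt{\gamma V}\qquad\text{for all }M'\in\mathcal M. \tag{6}
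$$
The entries of $M'$ above the diagonal are free, so $H$ is lower triangular. So is $B$, because its columns with $\sigma_s=0$ vanish.

Let row $t$ of $M'$ be the indicator of a minimizing interval $\{r,\dots,t\}$ in the definition of $J(H)$. Then $M'\in\mathcal M$, and (6) gives $J(H)\ge\sqrt{\gamma V}$. The sequences of Lemma 4 have $Q[\mathbf f]=\mathrm{tr}(B^\top QB)=V$, which proves the lower bound.

*Several constraints.* Let $R>0$ be smaller than (5). Let $\mathcal Z$ consist of the pairs $(p,H)$ where $p$ is a strictly positive probability vector, $H$ is lower triangular, and $J(H)\ge R$. This set is convex because $J$ is concave. The functions
$$
g_i(p,H)=\sum_s(H^\top Q_iH)_{ss}/p_s
$$
are jointly convex. They equal $Q_i[\mathbf f]$ in Lemma 4 when $\sigma_s=\sqrt{p_s}$. It therefore suffices to find a point of $\mathcal Z$ with $g_i<V_i$ for all $i$.

Suppose there is none. Convex separation gives $\lambda\ge0$ with $\sum_i\lambda_iV_i=1$ and $\sum_i\lambda_ig_i\ge1$ on $\mathcal Z$. Take $\lambda'>\lambda$ coordinatewise and set $Q'=\sum_i\lambda_i'Q_i$.

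The first part, with budget $R^2/\gamma(Q')$, produces $(p,H)$ with $J(H)\ge R$. Mix $p$ with an $\varepsilon$ fraction of the uniform vector. The resulting point of $\mathcal Z$ satisfies
$$
1\le\sum_i\lambda_ig_i\le\frac{R^2}{(1-\varepsilon)\gamma(Q')} .
$$
Hence $\gamma(Q')\le R^2$. Letting $\lambda'\to\lambda$ shows that (5) is at most $R$, a contradiction. ∎

As a first application, we find the sharp constant for the sequential variation with bounded cost vectors.

**Corollary 5.** *Under the constraints $\|\mathbf f_t\|\le G$ and $\sum_t\|\mathbf f_t-\mathbf f_{t-1}\|^2\le V\le2G^2T$, the minimax regret $\mathcal R$ satisfies*
$$
0\le\mathcal R^2-\Big(V-\frac{V^2}{4G^2T}\Big)\le\frac V{2T}.
$$

Thus the bound $\sqrt V$ in Theorem 1 of Yang et al. (2011) has the optimal constant when $V=o(G^2T)$. It can be improved when $V$ is of order $G^2T$.

**Proof.** Let $\theta=1-V/(2G^2T)$. Expanding the squares gives
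$$
\sum_t\|\mathbf f_t-\theta\mathbf f_{t-1}\|^2=\theta\sum_t\|\mathbf f_t-\mathbf f_{t-1}\|^2+(1-\theta)^2\sum_t\|\mathbf f_t\|^2+\theta(1-\theta)\|\mathbf f_T\|^2 .
$$
The right side is at most $V-V^2/(4G^2T)+V/(2T)$. The form on the left has a certificate with $\gamma=1$ by the remark after Theorem 1. This proves the upper bound.

For the lower bound, use Lemma 4 with $\sigma_s=T^{-1/2}$ and $B_{ts}=G\sqrt{1-\theta^2}\,\theta^{t-s}$ for $s\le t$. Then $\|\mathbf f_t\|\le G$ and $\|\mathbf f_t-\mathbf f_{t-1}\|^2\le2G^2(1-\theta)=V/T$. Finally, $J(H)^2=G^2T(1-\theta^2)=V-V^2/(4G^2T)$. ∎

### 2.3 Time-Invariant Variations

For a weight $w$, the program (4) converges to the extremal problem (2).

**Theorem 6.** *For every weight $w$,*
$$
\sup_T\mathcal R(Q_T^w,V)=\lim_{T\to\infty}\mathcal R(Q^w_T,V)=\sqrt{V/\mathrm{cap}(w)},
$$
*where the value is infinite if $\mathrm{cap}(w)=0$. The limit is unchanged if we also require $\|\mathbf f_t\|\le G$, for any fixed $G>0$.*

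**Remark:** Write $\mathrm{AM}(w)=\int w\,dm$. By (1) and the choice $b=1$,
$$
\mathrm{GM}(w)\le\mathrm{cap}(w)\le\mathrm{AM}(w).
$$
The left end corresponds to the best bound by prediction error. The right end corresponds to an adversary that plays white noise.

**Proof.** *Upper bound.* Assume $\mathrm{cap}(w)>0$. Work in $L^2(w\,dm)$ with the real inner product $\langle g,h\rangle_w=\mathrm{Re}\int wg\bar h\,dm$. Let $y$ be the element of least norm in the closure of the convex set $\mathcal S$. Then
$$
\langle y,b\rangle_w\ge\|y\|_w^2=\mathrm{cap}(w)\qquad\text{for all }b\in\mathcal S .
$$
Put $\mu_j=\langle y,\zeta^j\rangle_w$ for $j\in\mathbb Z$. For all $j\ge0$ and $\tau\ge0$, the polynomials $1+\tau\zeta^j$ and $1+\tau(\zeta^j-\zeta^{j+1})$ belong to $\mathcal S$. Taking $\tau=0$ and then $\tau\to\infty$ gives
$$
\mu_0\ge\mathrm{cap}(w),\qquad\mu_0\ge\mu_1\ge\mu_2\ge\dots\ge0 .
$$
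Consider the Gram matrix of $\zeta,\dots,\zeta^T,\ \zeta y/\mu_0,\dots,\zeta^Ty/\mu_0$. Its upper left block is $Q^w_T$. Its other blocks satisfy
$$
M_{ts}=\mu_{t-s}/\mu_0,\qquad N_{ss}=\mathrm{cap}(w)/\mu_0^2\le1/\mathrm{cap}(w).
$$
This is a certificate with $\gamma=1/\mathrm{cap}(w)$. Its entries do not depend on $T$, so the algorithm need not know the horizon.

*Lower bound.* Fix $b\in\mathcal S$ of degree $\ell<T$. Let $n=T-\ell$ and $\beta=\sqrt{V/n}/\|b\|_w$. For $s\le n$, take $\sigma_s=n^{-1/2}$ and $B_{ts}=\beta b_{t-s}$ for $s\le t\le s+\ell$. Set all other entries to zero. Then $\mathrm{tr}(B^\top Q^w_TB)=V$.

Each of the first $n$ rows contributes at least $\beta/\sqrt n$ to $J(H)$, because $b\in\mathcal S$. Each remaining row contributes at least $-\beta\sum_j|b_j|/\sqrt n$. Hence
$$
J(H)\ge\frac{\sqrt V}{\|b\|_w}\Big(1-\frac{\ell\sum_j|b_j|}n\Big).
$$
The cost vectors in Lemma 4 satisfy $\|\mathbf f_t\|^2\le\beta^2\sum_jb_j^2$, which tends to zero as $T\to\infty$. Let $T\to\infty$, and then optimize over $b$. ∎

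So $w$ bounds the regret exactly when $\mathrm{cap}(w)>0$. The next theorem, proved in Appendix A, turns this into a local form of Szegő's condition.

**Theorem 7.** *If $\log w$ is integrable on some neighborhood of $0$, then $w$ bounds the regret. Conversely, if $w$ is nondecreasing on some interval $(0,\alpha)$ and $\int_0^\alpha\log w\,d\omega=-\infty$, then $w$ does not bound the regret, even for $\mathcal P=[-1,1]$.*

**Remark:** For any $\alpha>0$, the part of the sequential variation at frequencies $|\omega|\le\alpha$ already bounds the regret, although its weight has $\mathrm{GM}(w)=0$. The complementary part never does. The weight $\exp(-|\omega|^{-a})$, with $a>0$, bounds the regret if and only if $a<1$.

For regular weights, the capacity is comparable to the arithmetic mean. Call a weight that is positive on $(0,\pi]$ *$D$-doubling* if $w(\omega)\le Dw(\omega')$ whenever $\omega,\omega'\in(0,\pi]$ are within a factor of two. The following theorem is proved in Appendix B.

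**Theorem 8.** *If $w$ is $D$-doubling, then for every $T$,*
$$
\sqrt{V/\mathrm{AM}(w)}\ \le\ \mathcal R(Q_T^w,V)\ \le\ 11D^4\sqrt{V/\mathrm{AM}(w)} .
$$
*The lower bound uses cost vectors of norm $\sqrt{V/(T\,\mathrm{AM}(w))}$.*

This gives the optimal rate when a slow trend is hidden under a large oscillation. Extend $\mathbf f$ by zero to all integers, and write $(\Delta\mathbf g)_t=\mathbf g_t-\mathbf g_{t-1}$.

**Corollary 9.** *Fix an integer $q\ge1$ and $W\ge V>0$. Consider the sequences $\mathbf f=\mathbf g+\Delta^q\boldsymbol\xi$, where $\mathbf g$ and $\boldsymbol\xi$ are unobserved square-summable sequences with*
$$
\sum_t\|(\Delta\mathbf g)_t\|^2\le V,\qquad\sum_t\|\boldsymbol\xi_t\|^2\le W.
$$
*The minimax regret over this class is*
$$
\Theta_q\Big(\sqrt V\,(W/V)^{3/(4q+4)}\Big).
$$

**Proof.** Let $w=\big(V|1-\zeta|^{-2}+W|1-\zeta|^{2q}\big)^{-1}$. By Parseval's identity and minimization at each frequency,
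$$
Q^w_T[\mathbf f]=\min_{\mathbf f=\mathbf g+\Delta^q\boldsymbol\xi}\Big\{\frac1V\sum_t\|(\Delta\mathbf g)_t\|^2+\frac1W\sum_t\|\boldsymbol\xi_t\|^2\Big\}.
$$
So the class contains $\{Q^w_T[\mathbf f]\le1\}$ and is contained in $\{Q^w_T[\mathbf f]\le2\}$.

The weight is $4^q$-doubling. It is comparable to $\min\{\omega^2/V,\ 1/(W\omega^{2q})\}$, whose two branches meet at $\alpha=(V/W)^{1/(2q+2)}\le1$. Hence $\mathrm{AM}(w)=\Theta_q(\alpha^3/V)$, and Theorem 8 applies. ∎

**Remark:** For $V=1$, $W=T$ and $q=2$, the minimax regret is $\Theta(T^{1/4})$. This class contains the bounded sequences $\Delta^2\xi$ with independent random signs $\xi_1,\dots,\xi_{T-2}$. On them, every predictor has expected total squared error at least $T-2$. So no bound by prediction error certifies regret $o(\sqrt T)$ on this class.

## 3 Conclusions and Open Problems

We determined the dimension-free minimax regret under any quadratic variation and gave an algorithm that attains it. For time-invariant variations, the constant is the solution of the extremal problem (2). Integrability of $\log w$ near frequency zero is enough to make it finite.

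Three questions remain.

- The exact constant is a worst case over decision sets, and the set in Lemma 4 has dimension exponential in $T$. The constant for a prescribed set may be smaller.
- Algorithm 1 is tuned with $V$. For a general $Q$, the variation of a prefix can greatly exceed that of the whole sequence, so the doubling trick does not apply directly. We do not know the price of adapting to $V$.
- For nonlinear costs, we have not determined the best additive term in Theorem 1.

## Appendix A: Proof of Theorem 7

For $b\in\mathcal S$, the Taylor coefficients of $b(\zeta)/(1-\zeta)$ are the partial sums of $b$, so they are all at least one. Therefore, for $0\le r<1$,
$$
b(r)\ge1,\qquad|b(\zeta)|\le\frac{2\,b(r)}{1-r}\quad\text{whenever }|\zeta|\le r. \tag{7}
$$
As in the classical theorems of Pringsheim and Wiener, positivity of the coefficients lets the behavior near $\zeta=1$ control the whole disk.

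**Sufficiency.** Choose $0<\alpha\le1$ with $I=\int_{-\alpha}^\alpha\log^+(1/w)\,d\omega<\infty$. Suppose that $\mathrm{cap}(w)=0$. Then for every $\Lambda>1$ there is $b\in\Lambda\mathcal S$ with $\int_{-\pi}^{\pi} w|b|^2d\omega\le1$.

The function $v(x,y)=\log^+|b(e^{-x+iy})|$ is continuous and subharmonic, and it is bounded on $x\ge0$. Define
$$
A=\int_{-\alpha}^\alpha v(0,y)\,dy,\qquad K=\sup_{0<x\le\alpha,\ y\in\mathbb R}x\,v(x,y)<\infty .
$$
Since $2\log^+|b|\le w|b|^2+\log^+(1/w)$, we have $A\le(1+I)/2$. By (7), $K\ge\alpha\log\Lambda$. We obtain a contradiction by bounding $K$ in terms of $A$ alone.

Let $k(x,y)=x/(x^2+y^2)$. On $x>0$, consider the nonnegative harmonic function
$$
\Psi(x,y)=\frac1\pi\int_{-\alpha}^\alpha k(x,y-\tau)\,v(0,\tau)\,d\tau+2K\big(k(x,y-\alpha)+k(x,y+\alpha)\big).
$$
We compare it with $v$ on the boundary of the rectangle $(0,\alpha)\times(-\alpha,\alpha)$.

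- On the open side $x=0$, the first term is a Poisson integral with boundary value $v$.
- On the other three sides, the second term is at least $K/x$, and $K/x\ge v$.

The function $v-\Psi$ is subharmonic and bounded above, so the maximum principle allows us to ignore the two corners $(0,\pm\alpha)$. Thus $v\le\Psi$ in the rectangle. In particular,
$$
v(x,0)\le\frac A{\pi x}+\frac{4Kx}{\alpha^2}\qquad(0<x<\alpha). \tag{8}
$$

Now apply (7) with $r=e^{-x/8}$, for which $1/(1-r)\le1+8/x$. For $0<x\le\alpha$ and every $y$,
$$
v(x,y)\le v(x/8,0)+\log2+8/x\le v(x/8,0)+9/x .
$$
Multiply by $x$, use (8), and take the supremum. This gives
$$
K\le\frac{8A}\pi+\frac K2+9 .
$$
Hence $\alpha\log\Lambda\le K\le8(1+I)/\pi+18$, which fails for large $\Lambda$. So $\mathrm{cap}(w)>0$, and Theorem 6 applies.

**Necessity.** The function $\psi=\log^+(1/w)$, with values in $[0,\infty]$, is nonincreasing on $(0,\alpha)$ and has infinite integral there. So there are finite sums
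$$
\sum_ja_j\mathbf 1\{|\omega|<\tau_j\}\le\psi\quad\text{almost everywhere},\qquad a_j\ge0,\quad0<\tau_j\le\alpha,
$$
with arbitrarily large integral. As in Pólya's criterion, replace each step by a triangle:
$$
g(\omega)=\sum_ja_j\,(1-|\omega|/\tau_j)_+ .
$$
Then $g\le\psi$, and the Fourier coefficients $g_n$ of $g$ are nonnegative and summable. The replacement halves the integral, so $g_0=\int g\,dm$ can be made arbitrarily large.

The function $b(\zeta)=\exp\big(\sum_{n\ge1}g_n\zeta^n\big)$ has nonnegative summable coefficients and $b_0=1$. On the unit circle, $|b|^2=e^{g-g_0}$. Hence
$$
\int w|b|^2dm\le e^{-g_0}\int\max(w,1)\,dm ,
$$
which can be made arbitrarily small. The Taylor polynomials of $b$ converge uniformly. So there are polynomials with $b_0=1$, nonnegative coefficients, and arbitrarily small $\|b\|_w$.

On $\mathcal P=[-1,1]$, play the coefficients of such a polynomial, all multiplied by one uniformly random sign. The same endpoint is optimal in every trial. The first trial contributes expected regret $1$, and every later trial contributes a nonnegative amount. The variation $\|b\|_w^2$ is arbitrarily small, so $w$ does not bound the regret. ∎

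## Appendix B: Proof of Theorem 8

The lower bound is Lemma 4 with $\sigma_s=T^{-1/2}$ and $B=\sqrt{V/(T\,\mathrm{AM}(w))}\,I$. For the upper bound, by Theorem 6 it suffices to show that $\mathrm{cap}(w)\ge\mathrm{AM}(w)/(2e^4D^8)$.

**A bound at one scale.** Let $P_r=(1-r^2)/|1-r\zeta|^2$ be the Poisson kernel. We claim that every weight $\tilde w$ with integrable logarithm satisfies
$$
\mathrm{cap}(\tilde w)\ge(1-r^2)\exp\int P_r\log\tilde w\,dm\qquad(0\le r<1). \tag{9}
$$
For $b\in\mathcal S$, Jensen's inequality under the probability measure $P_r\,dm$ gives
$$
\log\int\tilde w|b|^2dm\ge\int P_r\log\tilde w\,dm+\int P_r\log|(1-r\zeta)b(\zeta)|^2dm-\log(1-r^2).
$$
By subharmonicity and (7), the middle term is at least $2\log\big((1-r^2)b(r)\big)\ge2\log(1-r^2)$. This proves (9).

**Summing over scales.** For $j\ge0$, define
$$
\alpha_j=\pi2^{-j},\qquad\rho_j(\omega)=\min\Big\{\frac{|\omega|}{\alpha_j},\frac{\alpha_j}{|\omega|}\Big\},\qquad\kappa=\log_2D,\qquad w_j=w(\alpha_j)\,\rho_j^{\kappa+1}.
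$$
Iterating the doubling condition gives $w(\alpha_j)\rho_j^\kappa\le Dw$. Since $\sum_j\rho_j\le4$, we have $\sum_jw_j\le4Dw$. The definition (2) then implies
$$
4D\,\mathrm{cap}(w)\ge\sum_j\mathrm{cap}(w_j).
$$

Apply (9) to $w_j$ with $r=1-2^{-j}$. Since $|1-r\zeta|\ge\max\{1-r,\ |\omega|/\pi\}$, we have $P_r\le2^{j+1}\min\{1,\ \alpha_j^2/\omega^2\}$. Therefore
$$
\int P_r\log(1/\rho_j)\,dm\le2\int_0^\infty\min\{1,\tau^{-2}\}\,|\log\tau|\,d\tau=4 .
$$
Using $1-r^2\ge2^{-j}$ and $e^{4\kappa}\le D^6$, we obtain
$$
\mathrm{cap}(w_j)\ge e^{-4}D^{-6}\,2^{-j}w(\alpha_j).
$$

Finally, the doubling condition on each interval $[\alpha_{j+1},\alpha_j]$ gives $\mathrm{AM}(w)\le\frac D2\sum_j2^{-j}w(\alpha_j)$. Combining these bounds yields $\mathrm{cap}(w)\ge\mathrm{AM}(w)/(2e^4D^8)$. The theorem follows because $\sqrt{2e^4}<11$. ∎
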